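# Tight Worst-Case Bounds for the Aggregate Subgradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case number of subgradient evaluations of the aggregate subgradient method of Bagirov, Taheri, Joki, Karmitsa and Mäkelä, with the best choice of its radius and tolerance parameters. For a difference of two $L$-Lipschitz convex functions with initial gap $\Delta$, the method needs $\Theta(\Delta L^3/(\varepsilon\delta^3))$ evaluations to reach an $(\varepsilon,\delta)$-critical point. For an $L$-Lipschitz convex function whose initial level set has diameter $D$, it needs $\Theta((LD/\varepsilon)^3)$ evaluations to reach accuracy $\varepsilon$, against $O((LD/\varepsilon)^2)$ for the ordinary subgradient method. Both lower bounds hold in four variables when every inner loop starts from the same direction. In dimension of order $(LD/\varepsilon)^2$, the convex lower bound also holds for arbitrary radii, arbitrary starting directions, aggregation of all subgradients of an inner loop, and arbitrary steps satisfying the Armijo condition with a fixed constant. All examples are polyhedral, and the oracle is assumed to return the gradient of an active affine piece.

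**Keywords:** Nonsmooth optimization, DC optimization, Aggregate subgradient, Worst-case complexity

## 1 Introduction

We study the cost of solving the difference of convex (DC) problem

$$\begin{cases}\text{minimize} & f(x)=f_1(x)-f_2(x)\\ \text{subject to} & x\in\mathbb R^n,\end{cases}\tag{1}$$

in which $f_1$ and $f_2$ are convex and $L$-Lipschitz. Convex minimization is the case $f_2=0$.

Bagirov, Taheri, Joki, Karmitsa and Mäkelä [2] proposed for Problem (1) a descent method that lies between subgradient and bundle methods. Its inner loop samples subgradients on a sphere around the current point and merges them, one at a time, into an aggregate. They bounded the length of one inner loop and studied convergence to critical points, but did not estimate the total cost.

The aggregation rule is that of Gilbert [7], and its use for nonsmooth descent goes back to Wolfe [14]. The same rule appears in implementations of Goldstein's method [8] with complexity guarantees [4, 10, 15]. Davis and Jiang [5] use sampling on the sphere as one part of a method that is locally nearly linearly convergent on structured problems.

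The closest lower bound known to us is due to Kornowski [11]. It shows that zero-respecting methods need $\Omega(\Delta L^2/(\tau\delta^3))$ evaluations to find a Goldstein stationary point with prescribed radius $\tau$ and tolerance $\delta$. The hard function is nonconvex, and its dimension is of the same order as the bound. That result leaves open the two tasks considered here, approximate DC criticality and convex minimization. Neither task prescribes a radius, so a method is free to choose large ones.

For convex problems, the general dimension-free lower bound has order $\varepsilon^{-2}$ and is attained by the subgradient method [13]. The proximal bundle method has an $O(\varepsilon^{-3})$ bound [9], which improves to $O(\varepsilon^{-2})$ when its proximity parameter is chosen well [6, 12]. One might expect a good choice of radii to do the same for the method of [2].

We show that it does not. Our results are the following.

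- On convex problems the worst-case cost is $\Theta((LD/\varepsilon)^3)$, and on DC problems it is $\Theta(\Delta L^3/(\varepsilon\delta^3))$. The lower bounds hold in $\mathbb R^4$ for all radius and tolerance parameters of the method, with a fixed starting direction for the inner loops (Theorems 1–3).
- In high dimension the convex lower bound holds even if the radii, starting directions and Armijo steps are chosen with full knowledge of $f$, and all subgradients of an inner loop are aggregated (Theorem 4). The example is $\|x\|_\infty$ started at $(1,2,\dots,n)$. Up to scaling, these are convex function 4 and starting point 5 in the appendix of [2].

These lower bounds concern this family of methods. They exceed the cost of other methods with the same storage by the factors $LD/\varepsilon$ and $L/\delta$, respectively. To our knowledge, no such separation was known.

Section 2 recalls the method and gives upper bounds. Section 3 contains the examples, and Section 4 discusses their scope.

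We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $\partial_\varepsilon$ for the $\varepsilon$-subdifferential of convex analysis. A point $x$ is *$(\varepsilon,\delta)$-critical* if

$$\|u-v\|\le\delta\quad\text{for some } u\in\partial_\varepsilon f_1(x),\ v\in\partial f_2(x).\tag{2}$$

This is the condition on which the convergence proof in [2] rests. A polyhedral function is given as the maximum of a list of affine *pieces*. In all lower bounds the oracle returns the gradient of an active piece, with ties broken arbitrarily. The positive constants $c$, $C$ and those in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the descent parameters $c_1,c_2$ below. They may change from line to line.

## 2 The aggregate subgradient method

We restate the method of [2] without its final stopping test.

**Algorithm 1.** The parameters are $0<c_2\le c_1<1$, $\sigma_1\in(0,1)$, $\sigma_2\in(0,1]$ and $\tau_0,\delta_0>0$. Outer iteration $k$, at $x=x_k$ with radius $\tau=\tau_k$, consists of the following inner loop.

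- **Step 1.** Choose a unit vector $d_k^0$. Compute $v\in\partial f_2(x)$ and $\xi^0\in\partial f_1(x+\tau d_k^0)-v$. Put $g^0=\xi^0$ and $l=0$.
- **Step 2.** If $\|g^l\|\le\delta_k$, *abandon* the loop with $x_{k+1}=x$, $\tau_{k+1}=\sigma_1\tau$ and $\delta_{k+1}=\sigma_2\delta_k$.
- **Step 3 (serious step).** Put $d=-g^l/\|g^l\|$. If
$$f(x+\tau d)-f(x)\le-c_1\tau\|g^l\|,\tag{3}$$
end the loop with $x_{k+1}=x+\alpha d$, keeping the radius and the tolerance. Here $\alpha\ge\tau$ is the largest number satisfying the Armijo condition
$$f(x+\alpha d)-f(x)\le-c_2\alpha\|g^l\|.\tag{4}$$
- **Step 4 (null step).** Otherwise compute $\xi^{l+1}\in\partial f_1(x+\tau d)-v$. Let $g^{l+1}$ be the least-norm point of the segment $[g^l,\xi^{l+1}]$. Increase $l$ and return to Step 2.

The *cost* of reaching a set is the number of subgradients of $f_1$ computed before some $x_k$ lies in it. The cost is infinite if this never happens.

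At a null step, convexity gives $f(x+\tau d)-f(x)\le\tau\langle\xi^{l+1},d\rangle$. Since (3) fails,

$$\langle\xi^{l+1},g^l\rangle<c_1\|g^l\|^2.\tag{5}$$

The next estimate follows by a standard argument (compare [4, 15]). It removes the logarithm from [2, Proposition 3].

**Proposition 1.** In every inner loop, $g^l+v\in\partial_{2L\tau}f_1(x)$ and

$$\|g^l\|^2\le\frac{16L^2}{(1-c_1)^2(l+1)}.$$

*Proof.* A subgradient of $f_1$ at a point within distance $\tau$ of $x$ belongs to the convex set $\partial_{2L\tau}f_1(x)$. This gives the first claim.

All $\xi^l$ and $g^l$ have norm at most $2L$. By (5), for $\lambda\in[0,1]$,

$$\|g^{l+1}\|^2\le\|g^l\|^2-2\lambda(1-c_1)\|g^l\|^2+16L^2\lambda^2.$$

Put $\kappa=(1-c_1)^2/(16L^2)$ and take $\lambda=(1-c_1)\|g^l\|^2/(16L^2)$. Then $\|g^{l+1}\|^2\le\|g^l\|^2(1-\kappa\|g^l\|^2)$. As long as the aggregates are nonzero, it follows that $\|g^{l+1}\|^{-2}\ge\|g^l\|^{-2}+\kappa$. Finally, $\|g^0\|^{-2}\ge\kappa$. $\square$

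**Theorem 1.**

(i) Let $f(x_0)-\inf f\le\Delta$, $0<\varepsilon\le\Delta$ and $0<\delta\le L$. With $\tau_0=\varepsilon/(2L)$ and $\delta_0=\delta$, Algorithm 1 reaches an $(\varepsilon,\delta)$-critical point at cost $O(\Delta L^3/(\varepsilon\delta^3))$.

(ii) Let $f_2=0$, let $\{f\le f(x_0)\}$ have diameter at most $D$, and let $0<\varepsilon\le LD$. With $\tau_0=\varepsilon/(4L)$ and $\delta_0=\varepsilon/(2D)$, Algorithm 1 reaches $\{f\le\min f+\varepsilon\}$ at cost $O((LD/\varepsilon)^3)$.

*Proof.* (i) By Proposition 1, the first abandoned loop occurs at an $(\varepsilon,\delta)$-critical point, and every loop up to that one costs $O(L^2/\delta^2)$. Each earlier loop decreases $f$ by at least $c_2\tau_0\delta$, so there are at most $\Delta/(c_2\tau_0\delta)$ of them.

(ii) Put $G_k=f(x_k)-\min f$. While $G_k>\varepsilon$ and the radius is $\tau_0$, every aggregate lies in $\partial_{\varepsilon/2}f(x_k)$. Hence

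$$D\|g^l\|\ge G_k-\varepsilon/2>G_k/2.$$

The loop is therefore not abandoned. It costs $O(L^2D^2/G_k^2)$ and decreases $f$ by at least $c_2\tau_0G_k/(2D)$. Thus there are $O(LD/\varepsilon)$ iterations with $2^j\varepsilon<G_k\le2^{j+1}\varepsilon$, each of cost $O(4^{-j}L^2D^2/\varepsilon^2)$. Summing over $j\ge0$ proves the claim. $\square$

For comparison, we record what is obtained when the trial points are allowed to leave the sphere. The scheme below is the DC algorithm with the subgradient method as its inner solver, and the argument is standard. It also needs only one aggregate and one new subgradient at a time.

**Proposition 2.** If $f(x_0)-\inf f\le\Delta$, then an $(\varepsilon,\delta)$-critical point can be found with at most $(1+2\Delta/\varepsilon)\lceil8L^2/\delta^2\rceil$ subgradients of $f_1$.

*Proof.* Put $N=\lceil8L^2/\delta^2\rceil$ and $\theta=\varepsilon/(4L^2)$. At $x$, take $v\in\partial f_2(x)$ and compute

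$$y^l=x-\theta\sum_{i<l}\xi^i,\qquad \xi^l\in\partial f_1(y^l)-v,\qquad 0\le l<N.$$

Restart from $y^l$ as soon as $f(y^l)\le f(x)-\varepsilon/2$. There are at most $2\Delta/\varepsilon$ restarts.

Suppose that a loop ends without a restart. The linearization error $\rho_l\ge0$ of $\xi^l+v$ at $x$ satisfies

$$\rho_l\le f(x)-f(y^l)+\langle\xi^l,y^l-x\rangle\le\varepsilon/2+\langle\xi^l,y^l-x\rangle.$$

Let $g$ and $\rho$ be the means of the $\xi^l$ and the $\rho_l$. Since

$$\sum_l\langle\xi^l,y^l-x\rangle=\frac\theta2\Big(\sum_l\|\xi^l\|^2-N^2\|g\|^2\Big),$$

we obtain $\rho+\theta N\|g\|^2/2\le\varepsilon$. Hence $g+v\in\partial_\varepsilon f_1(x)$ and $\|g\|\le\delta$. $\square$

## 3 Worst-case examples

**A valley with three pieces.** Slow zigzagging of a least-norm iteration is classical [3], and failure of gradient steps in a nonsmooth valley was analyzed in [1]. We need more than one slow loop. The loop must be slow again and again, and the line search must gain only a constant factor each time.

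Put

$$M=\max\Big\{\sqrt{8/c_2},\ \sqrt{8/(1-c_1)}\Big\},$$

and let $K$ be sufficiently large in terms of $c_1,c_2$. For $x=(t,p)\in\mathbb R\times\mathbb R^2$ and $j\in\{+,-,0\}$ define

$$a_\pm=(K,\pm2M),\qquad a_0=(-K,0),\qquad \ell_j(x)=t+\langle a_j,p\rangle,$$

$$h(x)=\max_j\langle a_j,p\rangle,\qquad F=\max_j\ell_j=t+h,\qquad \Psi=t-h.$$

The functions $F$ and $h$ are $2K$-Lipschitz, and $h\ge\max\{K|p_1|,M|p_2|\}$. In particular, $F\ge t\ge\Psi$. Define the *slacks* $s_j=F-\ell_j$ and put $s=\max_js_j$. Since $a_++a_-+2a_0=0$, we have $s_++s_-+2s_0=4h$, and so $h\le s$.

**Proposition 3.** Run an inner loop of Algorithm 1 for $f_1=F$, $f_2=0$ at $x$ with radius $\tau$, taking as $\xi^0$ the gradient of a piece active at $x$. Suppose that $s(x)\ge(1-c_2)\tau$ and that the loop reaches an aggregate $g$ satisfying (3). Then the largest step $\alpha$ in (4) is finite, and the new point $x'$ satisfies $s(x')\ge(1-c_2)\tau$. Moreover:

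(a) If $\|g\|\ge M/2$, then $h(x)-h(x')\ge\frac12(F(x)-F(x'))$ and $\Psi(x')\ge\Psi(x)$.

(b) If $\|g\|<M/2$, then the loop costs at least $cK^2$, and $h(x')\le C\tau$ and $\Psi(x')\ge\Psi(x)-C\tau$.

*Proof.* Every aggregate has the form $(1,w)$. Write $r=(1+\|w\|^2)^{1/2}$ and $\beta_j=\|w\|^2-\langle a_j,w\rangle$. Slacks without an argument are taken at $x$. Along the direction $d=-(1,w)/r$,

$$\ell_j(x+\alpha d)-F(x)=-s_j-\alpha\,\frac{r^2-\beta_j}{r}.\tag{6}$$

Thus (3) fails exactly when some piece $j$ satisfies

$$\beta_j>(1-c_1)r^2+rs_j/\tau.\tag{7}$$

The piece returned at a null step is active at the trial point, so it satisfies (7).

*The first null step.* If $w=a_\pm$, then $\beta_\pm=0$ and $\beta_\mp=8M^2$, so only piece $0$ can satisfy (7). If $w=a_0$, then $\beta_0=0$ and $\beta_+=\beta_-=2K^2$, so a null step returns one of the pieces $\pm$ with the smaller slack.

By symmetry, if there is a null step, we may therefore assume that $s_+\le s_-$ and that $g^1=(1,w)$, where $w$ is the least-norm point of $[a_0,a_+]$:

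$$w=\frac{KM}{K^2+M^2}(-M,K).$$

*Later null steps.* Let $u$ be the second coordinate of $w$. We claim that for every $l\ge1$ reached by the loop,

$$0<u\le\|w\|\le M,\qquad \beta_0=0\ \text{ if $l$ is odd},\qquad \beta_-=0\ \text{ if $l$ is even}.\tag{8}$$

This holds for $l=1$, where $u=M-O(K^{-2})$.

Assume (8). The vanishing of $\beta_0$ or $\beta_-$ gives $K|w_1|\le3M^2$, so $\|w\|^2=u^2+O(K^{-2})$. Put $E=2\|w\|^2+2Mu$. Then

$$\beta_-+\beta_0=E,\qquad \beta_++\beta_0=2\|w\|^2-2Mu\le O(K^{-2}).$$

In particular $\beta_0\ge0$ and $\beta_+\le O(K^{-2})$. The only piece that can satisfy (7) is the piece $j\in\{0,-\}$ with $\beta_j=E$.

If it does, then $1-c_1<E\le4Mu+O(K^{-2})$, so $u\ge c$. The null step replaces $w$ by $w+\lambda(a_j-w)$, where

$$\lambda=\frac{E}{\|a_j-w\|^2}=O(K^{-2}).$$

As $0<\lambda<1$, the new aggregate has $\beta_j=0$. The quantity $\|w\|^2$ decreases by $\lambda E$, and both $u$ and $E$ change by $O(K^{-2})$. This proves (8).

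Consider now the final aggregate $g=g^l$. If $l\ge1$ and $u<M/2$, then $l\ge cK^2$. In that case the last two null steps returned the pieces $0$ and $-$. We apply (7) to both, recalling that $s=\max\{s_0,s_-\}$ and that $r\ge1$ is nonincreasing along the loop. This gives

$$E\ge(1-c_1)r^2+s/\tau-O(K^{-2}).\tag{9}$$

*The line search.* We show that the final aggregate always satisfies

$$\max_j\beta_j-(1-c_2)r^2\ge(1-c_1)/2.\tag{10}$$

If $l=0$, this follows from $\max_j\beta_j\ge2K^2$ and $r^2\le K^2+4M^2+1$. If $l\ge1$ and $u\ge1/M$, it follows from $E-r^2=\|w\|^2+2Mu-1\ge1$. If $l\ge1$ and $u<1/M$, then $r^2\le1+2/M^2$, and (9) with $s/\tau\ge1-c_2$ yields

$$E-(1-c_2)r^2\ge1-c_2-(c_1-c_2)(1+2/M^2)-O(K^{-2})\ge(1-c_1)/2.$$

By (6), condition (4) is equivalent to

$$\alpha\big(\beta_j-(1-c_2)r^2\big)\le rs_j\quad\text{for all } j.\tag{11}$$

Hence the largest step satisfies $\tau\le\alpha\le2rs/(1-c_1)$ and gives equality in (4). Some piece has $\beta_j=0$, and by (6) its slack increases by $(1-c_2)\alpha r$. Therefore $s(x')\ge(1-c_2)\tau$.

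The step decreases $F$ by $c_2\alpha r$ and $t$ by $\alpha/r$. Thus

$$h(x')-h(x)=\alpha/r-c_2\alpha r,\qquad \Psi(x')-\Psi(x)=c_2\alpha r-2\alpha/r.$$

If $r\ge M/2$, then $c_2r^2\ge2$, which proves (a).

If $r<M/2$, then $l\ge1$ and $u<M/2$. So $l\ge cK^2$, and (9) gives $s\le C\tau$. It follows that $\alpha\le C\tau$, $h(x')\le s+\alpha\le C\tau$ and $\Psi(x')\ge\Psi(x)-2\alpha$. This proves (b). $\square$

**Examples in four variables.** By Proposition 3, decreasing $\Psi$ by one costs at least $cK^2/\tau$. It remains to force the radius to be small. We add a coordinate $z$, with unit vector $e_4$, and put

$$\bar F=\max\{F,-t\},\qquad \phi(z)=K\max\{z,-2z\}.$$

Then $\bar F\ge0$, and $\bar F=F$ for $t\ge0$. The inequality $\bar F\le b$ implies $|t|\le b$ and $h\le2b$.

**Theorem 2.** Let $LD/\varepsilon\ge C$ and let $e\in\mathbb R^4$ be a unit vector. There are an $L$-Lipschitz convex function $f$ on $\mathbb R^4$ with six pieces and a point $x_0$, with $\operatorname{diam}\{f\le f(x_0)\}\le D$, for which the following holds. For all $\tau_0,\delta_0,\sigma_1,\sigma_2$, Algorithm 1 with $f_2=0$ and $d_k^0=e$ for every $k$ has cost at least $c(LD/\varepsilon)^3$ to reach $\{f\le\min f+\varepsilon\}$.

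*Proof.* Rescaling the variable or the objective only changes $\tau_0$ and $\delta_0$, which are arbitrary. After rescaling and rotating, we may assume that $\varepsilon=1$, $D=20$, $L=2K$ and $e=e_4$. Take

$$f=\max\{\bar F,\phi(z)\},\qquad x_0=(4,1/K,0,0).$$

Then $\min f=0$, $f(x_0)=5$, $\Psi(x_0)=3$ and $s(x_0)=2$. On the initial level set we have $|t|\le5$, $|p_1|\le10/K$, $|p_2|\le10/M$ and $|z|\le5/K$. Its diameter is therefore at most $20$.

Consider a loop at an iterate $x$ with $z=0$ and $\Psi(x)\ge2$. If $\xi^0$ comes from $\phi$, then $K\tau\ge f(x)$ and $\xi^0=Ke_4$. At the trial point $x-\tau e_4$ the only active piece is $-2Kz$, and (3) fails. Thus $g^1=0$, unless the loop has already been abandoned.

A loop that ends in a serious step consequently has $K\tau\le f(x)\le5$, and its $\xi^0$ is the gradient of a piece $\ell_j$ active at $x$. All its further trial points have $z=0$ and $t>0$, where only the pieces $\ell_j$ can be active. So the loop is the one in Proposition 3.

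The slack hypothesis holds at the first serious step. It is inherited by the later ones because the radii do not increase. The point $x'$ of Proposition 3 has $t\ge\Psi(x')>0$, so $f(x')=F(x')$. Since $f\ge F$ everywhere, the line searches for $f$ and $F$ give the same step.

To reach $f\le1$, the method must bring $\Psi$ below $2$. Steps of type (a) do not decrease $\Psi$. A step of type (b) decreases it by at most $C/K$ and costs at least $cK^2$. The total cost is at least $cK^3$. $\square$

For a DC function the radius can be forced down to order $\varepsilon/L$ while the remaining gap $\Delta$ is arbitrarily larger than $\varepsilon$.

**Theorem 3.** Let $L/\delta\ge C$ and $\Delta/\varepsilon\ge C$, and let $e\in\mathbb R^4$ be a unit vector. There are $L$-Lipschitz convex functions $f_1,f_2$ on $\mathbb R^4$, with ten and two pieces, and a point $x_0$ with the following properties. The function $f=f_1-f_2$ has bounded level sets, and $f(x_0)-\inf f\le\Delta$. For all $\tau_0,\delta_0,\sigma_1,\sigma_2$, Algorithm 1 with $d_k^0=e$ for every $k$ has cost at least

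$$c\,\frac{\Delta L^3}{\varepsilon\delta^3}$$

to reach an $(\varepsilon,\delta)$-critical point.

*Proof.* After rescaling the variable and rotating, we may assume that $\delta=1/2$, $L=4K$ and $e=e_4$. Put

$$\eta=4\varepsilon,\qquad P=12\eta/c_2,\qquad t_0=\Delta-P,\qquad x_0=(t_0,P/K,0,0).$$

Taking $C$ large ensures $t_0\ge4P$. Define

$$A=\eta+t-t_0+2(Kp_1-P),$$

$$f_2=\max\{A,0\},\qquad f_1=\max\{\bar F+f_2,\ A+\Delta-\eta+\phi(z)\}.$$

Both components are $4K$-Lipschitz. We have $f\ge\bar F\ge0$ and $f(x_0)=F(x_0)=\Delta$. On a level set of $f$, the first entry of $f_1$ bounds $t$ and $p$, and the second then bounds $z$.

Since $Kp_1\le h$,

$$F-\Delta-A=h-2Kp_1+P-\eta\ge P-\eta-h.\tag{12}$$

It follows that

$$f\ge F\ \text{ everywhere},\qquad f=F\ \text{ on }\{z=0,\ t\ge0,\ h\le P\}.\tag{13}$$

*The first serious step.* At $x_0$ we have $v=\nabla A$. The two entries of $f_1(x_0+\tau e_4)$ are $\Delta+\eta$ and $\Delta+K\tau$. If the oracle selects the second, then $K\tau\ge\eta$ and $\xi^0=Ke_4$. Unless the loop is abandoned at once, (3) fails, $\xi^1=-2Ke_4$ and $g^1=0$.

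The first serious step therefore has $\tau\le\eta/K$ and $\xi^0=(1,a_\pm,0)$. All later radii are also at most $\eta/K$.

For this aggregate, $K\le r\le2K$, $\beta_0\le2r^2$ and $s_0=2P$. No piece satisfies (7), so (3) holds for $F$ at $l=0$. Every point $x_0+\alpha d$ with $\alpha\ge0$ that satisfies (4) for $F$ has $h\le P-\alpha/r$, and hence $t=t_0-\alpha/r\ge t_0-P>0$. By (13), the step for $f$ is the step for $F$.

Only $j=0$ restricts $\alpha$ in (11), so $\alpha\ge P/r$. Thus $F$ decreases by at least $c_2P=12\eta$. By Proposition 3(a), the new point has $\Psi\ge\Psi(x_0)\ge3t_0/4$ and satisfies

$$z=0,\qquad F\le\Delta,\qquad h\le P-6\eta,\qquad s\ge(1-c_2)\tau.\tag{14}$$

*Later steps.* Suppose that an iterate satisfies (14) for the current radius $\tau$, and that $\Psi\ge t_0/2$. On the ball of radius $\tau$ around it we have

$$t>0,\qquad h\le P-4\eta,\qquad F\le\Delta+2\eta,\qquad \phi\le2\eta.$$

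By (12), $A\le F-\Delta-3\eta<0$ on this ball, and the second entry of $f_1$ is less than $F$. So $f_2=0$ there, and only the pieces $\ell_j$ of $f_1$ can be active. The inner loop is therefore the one in Proposition 3.

If the loop is abandoned, (14) persists. Otherwise, in case (a) the value of $h$ decreases, and in case (b) its new value is at most $C\eta/K\le P-6\eta$. In both cases the new value of $\Psi$ is positive. By (13) the line searches for $f$ and $F$ agree, and (14) persists.

Each step of type (b) decreases $\Psi$ by at most $C\eta/K$. Bringing $\Psi$ below $t_0/2$ thus costs at least $cK^3t_0/\eta$, which is of the required order.

*No earlier iterate is critical.* If $x$ satisfies (2) and $\partial f_2(x)=\{v\}$, then

$$f_1(y)-f_1(x)-\langle v,y-x\rangle\ge-\varepsilon-\tfrac12\|y-x\|\quad\text{for all } y.\tag{15}$$

For $x=x_0$, obtain $y$ by decreasing $p_1$ by $\eta/(2K)$. The left side of (15) is $-2\varepsilon$ and the right side is $-\varepsilon-\varepsilon/K$, so (15) fails.

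For an iterate satisfying (14) and $\Psi\ge t_0/2$, we have $v=0$. Obtain $y$ by decreasing $t$ by $t_0/2$. Then $f_2(y)=0$, and $f_1(y)=F(y)$ by (13). The two sides of (15) are $-t_0/2$ and $-\varepsilon-t_0/4$. Since $t_0>4\varepsilon$, (15) fails again. $\square$

**Arbitrary radii, aggregation and line search.** The preceding examples use the facts that the radius never grows and that only two vectors are aggregated. We now show that changing these features cannot remove the cubic cost. Consider the *generalized method* obtained from Algorithm 1 by allowing the following.

1. In each outer iteration, $\tau_k>0$ and $d_k^0$ with $\|d_k^0\|\le1$ are arbitrary.
2. In Step 4, $g^{l+1}$ is any point of $\operatorname{conv}\{\xi^0,\dots,\xi^{l+1}\}$ whose norm is at most the least norm on $[g^l,\xi^{l+1}]$. This includes solving the full least-norm quadratic program.
3. A loop may be abandoned at any time, leaving $x_k$ unchanged. It must be abandoned if $g^l=0$.
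4. A serious step may use any $\alpha>0$ satisfying (4).

These choices may be random, and they may use complete knowledge of $f$.

We apply this method to $f_1(x)=\|x\|_\infty$, with the $2n$ pieces $\pm x_i$, and $f_2=0$. Maxima of coordinates underlie the classical lower bound [13], in which each coordinate has to be discovered once. Here the reset of the aggregate forces coordinates to be discovered many times. The negative pieces prevent the method from avoiding this with a large radius.

**Proposition 4.** Let $n\ge40000$, and let $y\in\mathbb R^n$ satisfy $f(y)\le n$ and $|y_i-i|\le n/20$ for all $i$. Suppose that an inner loop of the generalized method at $y$ computes $m$ subgradients and ends in a serious step. Write $\xi^0=\omega e_a$ with $\omega=\pm1$. Then the final aggregate is

$$g=\frac1m\Big(\omega e_a+\sum_{j\in J}e_j\Big),$$

where $J$ indexes $m-1$ largest entries among $(y_i)_{i\ne a}$. If $m\ge2$, then

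$$y_j\ge0.9n\quad\text{and}\quad y_j>f(y)-\frac{2n}{\sqrt{m-1}}\qquad(j\in J).\tag{16}$$

*Proof.* We may assume that $m\ge2$. Note that $f(y)\ge0.95n$.

At the trial point $y-\tau\omega e_a$, the piece with gradient $-\xi^0$ has the value $\tau-\omega y_a$. If this value exceeded $n$, that piece would be the only active one, and we would get $g^1=0$. Hence

$$\tau-\omega y_a\le n,\qquad \tau\le2n.$$

Since the first piece is active at $y+\tau d_k^0$, we also have $\omega y_a+\tau\ge f(y)-\tau$. Consequently,

$$\tau/\sqrt2-\omega y_a\le\min\{n-0.29\tau,\ 2.71\tau-0.95n\}<0.9n.\tag{17}$$

For the last inequality, use the first term if $\tau\ge n/2$ and the second otherwise.

We proceed by induction on $l=1,\dots,m-1$. Suppose that $\xi^0,\dots,\xi^{l-1}$ involve distinct coordinates and that $g^{l-1}$ is their mean. Suppose also that each of $\xi^1,\dots,\xi^{l-1}$ is a vector $e_j$ with $y_j\ge0.9n$. The next trial point is

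$$y'=y-\frac{\tau}{\sqrt l}\sum_{i<l}\xi^i.$$

We have $f(y')\ge0.9n$. Indeed, if $l\le n/25$, then one of the coordinates $n-l,\dots,n$ has not moved, and its value is at least $0.91n$. If $l>n/25$, then $f(y')\ge0.95n-10\sqrt n\ge0.9n$.

By (5), $\xi^l$ is not one of the earlier subgradients. Nor is it the negative of one. For $l=1$ that would give $g^1=0$. For $l\ge2$, the piece with gradient $-\xi^0$ is inactive by (17), and the other opposite pieces have values at most $\sqrt2\,n-0.9n<0.9n$.

Thus $\xi^l$ involves a coordinate $j$ that has not moved, and $|y_j|=f(y')\ge0.9n$. Since $y_j\ge-n/20$, we get $\xi^l=e_j$, and $y_j$ is a largest unmoved entry.

The mean of the orthonormal vectors $\xi^0,\dots,\xi^l$ is the unique least-norm point of their convex hull, and it lies on $[g^{l-1},\xi^l]$. Rule 2 forces $g^l$ to be this mean, which completes the induction.

At the last null step, failure of (3) gives $y_j=f(y')>f(y)-c_1\tau/\sqrt{m-1}$. This entry is the smallest one indexed by $J$, so (16) follows. $\square$

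**Theorem 4.** Let $n\ge C$, $f(x)=\|x\|_\infty$ and $x_0=(1,2,\dots,n)$. Every run of the generalized method has cost at least $cn^{3/2}$ to reach $\{f\le(1-c_2/20)n\}$.

In particular, with $L=1$, the level set diameter $D=2n^{3/2}$ and $\varepsilon=n/2$, the cost of reaching accuracy $\varepsilon$ is at least $c(LD/\varepsilon)^3$.

*Proof.* Ignore the abandoned loops. Let $y_0=x_0,y_1,\dots,y_N$ be the successive distinct iterates, where $y_N$ is the first with $f(y_N)\le(1-c_2/20)n$. Let $m_k$ be the cost of the loop leading from $y_k$ to $y_{k+1}$, and let $\alpha_k$ be its step length. Put

$$\mu_k=\alpha_k/\sqrt{m_k},\qquad \gamma_k=f(y_k)-f(y_{k+1}).$$

Whenever Proposition 4 applies at $y_k$, the aggregate has norm $m_k^{-1/2}$. The step then moves exactly $m_k$ coordinates, each by $\mu_k$, and (4) reads

$$c_2\mu_k\le\gamma_k.\tag{18}$$

By induction, for every $k<N$,

$$\|y_k-y_0\|_\infty\le\sum_{i<k}\mu_i\le\frac{n-f(y_k)}{c_2}<\frac n{20}.\tag{19}$$

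So Proposition 4 applies to all $N$ steps.

*The coordinates remain closely spaced.* Write $y^\downarrow$ for the decreasing rearrangement of $y$. Sorting is nonexpansive in the $\ell_1$-norm. Let $T_k$ act on a sorted vector by subtracting $\mu_k$ from its first $m_k-1$ entries and sorting again. This map is also nonexpansive in the $\ell_1$-norm.

The set $J$ of Proposition 4 differs from a set of $m_k-1$ largest entries by at most one exchange. Accounting also for the move of coordinate $a$, we get

$$\|y_{k+1}^\downarrow-T_ky_k^\downarrow\|_1\le3\mu_k.$$

Define $\hat y_0=y_0^\downarrow$ and $\hat y_{k+1}=T_k\hat y_k$. By (19),

$$\|y_k^\downarrow-\hat y_k\|_1\le n\qquad(k<N).\tag{20}$$

For $k<N$, consecutive entries of $\hat y_k$ differ by at most one. This holds initially. In an inductive step with $m_k\ge2$, the shifted and the unshifted entries each have this property. The smallest shifted entry is at most one above the largest unshifted entry. By (19), the largest shifted entry is at least $0.95n$, whereas the smallest unshifted entry is at most one. Their union therefore has no gap greater than one.

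*Expensive steps make little progress.* Put $q=\lceil\sqrt n\rceil$, and consider a step with $m=m_k\ge q+1$. By (16) and (19), all indices in $J$ are at least $0.85n$. Hence $m\le0.15n+2$ and $m+q\le n$.

By (20), there are positions $i\in\{m-q,\dots,m-1\}$ and $j\in\{m+1,\dots,m+q\}$ at which $y_k^\downarrow$ and $\hat y_k$ differ by at most $n/q\le q$. Therefore

$$(y_k^\downarrow)_{m-1}-(y_k^\downarrow)_{m+1}\le(\hat y_k)_i-(\hat y_k)_j+2q\le4q.$$

Only $m$ coordinates move, so $f(y_{k+1})\ge(y_k^\downarrow)_{m+1}$. Together with (16), this gives

$$\gamma_k\le\frac{2n}{\sqrt{m_k-1}}+4q.\tag{21}$$

*Expensive steps cannot be avoided.* Put $\Gamma=\sum_k\gamma_k=n-f(y_N)$, so that $c_2n/20\le\Gamma\le n$. Coordinate $i$ travels at least $\max\{i-f(y_N),0\}$ in total. By (18),

$$\sum_km_k\gamma_k\ge c_2\sum_km_k\mu_k\ge c_2\sum_{i=1}^n\max\{i-f(y_N),0\}\ge\frac{c_2\Gamma^2}{2}.$$

The steps with $m_k\le c_2\Gamma/4$ contribute at most $c_2\Gamma^2/4$ to the left side. Every other step has $m_k>c_2^2n/80$, and so $\gamma_k\le C\sqrt n$ by (21). Consequently,

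$$C\sqrt n\sum_km_k\ge\frac{c_2\Gamma^2}{4}\ge cn^2.$$

This proves the first statement. The second follows because $LD/\varepsilon=4\sqrt n$. $\square$

**Remark 1.** Theorem 4 also covers an exact line search that returns the shortest minimizing step. Along the directions of Proposition 4 the only possible slopes are $0$ and $\pm\|g\|$, so this step satisfies (4). Condition (4) cannot be weakened to mere decrease in this example. With radius $1/2$ and $d_k^0=0$, the method could then set the largest coordinate to zero in each iteration and finish at cost $n$.

## 4 Concluding remarks

With its radius and tolerance parameters chosen optimally, the aggregate subgradient method has worst-case cost $\Theta((LD/\varepsilon)^3)$ on convex problems and $\Theta(\Delta L^3/(\varepsilon\delta^3))$ on DC problems with Lipschitz components. No sharper analysis can lower these orders, even for polyhedral functions of four variables.

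In high dimension, the cubic convex cost survives any radius rule, full aggregation within a loop, and any Armijo step. An improvement must change something that the generalized method retains, such as the reset of the aggregate or the use of a single sphere throughout an inner loop. The scheme of Proposition 2 lets the trial distance vary inside the loop and saves the factor $L/\delta$. The method of [5] carries an aggregate through increasing radii, so Theorem 4 does not apply to it.

We have not determined whether the bounds of Theorems 2 and 3 persist in fixed dimension when the radius may increase. For such radius rules, the sharpness of the factor $\Delta/\varepsilon$ in the DC bound is also left open.
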